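# Min–Max Partitioning of Hypergraphs and Symmetric Submodular Functions with Capacitated Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of partitioning a hypergraph into $k$ non-empty parts, $c$ of which may hold at most $B$ vertices each, so as to minimize the largest cut value of a part. Here $k\ge 2$ and $c$ are fixed and $B$ is part of the input. Chandrasekaran and Chekuri (Combinatorica, 2023) gave a polynomial-time algorithm for $c=0$. We show that the case $c=k-1$ is also solvable in polynomial time, and that every remaining case is NP-hard, even in graphs. The algorithm extends to all symmetric submodular functions, with the size bound replaced by any hereditary constraint common to the $k-1$ parts. It runs in $n^{O(k^2)}T$ time, where $n$ is the size of the ground set and $T$ is the time for an oracle call. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor, already for edge-weighted graphs with a size bound. The algorithm rests on a $k$-part analogue of extreme sets. We prove that a symmetric submodular function has only $O(n^{2k-2})$ such sets.

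**Keywords** Hypergraphs · Submodular Functions · Partitioning · Hereditary Constraints · Extreme Sets

## 1 Introduction

When a network is divided among several devices, each device may be limited both in its external connections and in how much of the network it can hold. The *minmax* objective models the first limit. We ask what happens when some of the parts are also subject to the second.

Let $G=(V,E)$ be a hypergraph with non-negative rational hyperedge weights. For $X\subseteq V$, write $\overline X:=V-X$, and let $d(X)$ be the total weight of the hyperedges that meet both $X$ and $\overline X$. A *$k$-partition* is an ordered tuple $(V_1,\ldots,V_k)$ of non-empty disjoint sets with union $V$. In MINMAX-$(k,c)$-PART we are given $G$ and an integer capacity $B$. We seek a $k$-partition that minimizes $\max_{i=1}^k d(V_i)$ subject to
$$|V_1|,\ldots,|V_c|\le B.$$
We call the first $c$ parts *capacitated* and the others *free*.

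Chandrasekaran and Chekuri [6] solved the case $c=0$ in polynomial time for every fixed $k$, answering a question of Lawler [14]. The case $c=k$ contains MINIMUM BISECTION. One might expect a threshold between the two, but the complexity turns out not to be monotone in $c$.

**Theorem 1.1** *Fix integers $k\ge2$ and $0\le c\le k$. If $c\in\{0,k-1\}$, then* MINMAX-$(k,c)$-PART *is solvable in polynomial time. For every other $c$ it is strongly NP-hard, even in graphs.*

For $k=3$, the cases $c=0,1,2,3$ are thus easy, hard, easy and hard.

The positive result holds far more generally. A function $f:2^V\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$, and *symmetric* if $f(X)=f(\overline X)$ for all $X$. The function $d$ has both properties. The *cost* of a $k$-partition is $\max_i f(V_i)$. A family of sets is *hereditary* if it is closed under taking subsets. Examples are given by size bounds, any number of knapsack constraints, independence in a matroid, and independence in a conflict graph. We access functions by evaluation oracles and families by membership oracles. Throughout, $n=|V|$ and $T$ bounds the time for one oracle call.

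**Theorem 1.2** *Let $f:2^V\to\mathbb R$ be symmetric and submodular, let $\mathcal I,\mathcal J\subseteq 2^V$ be hereditary, and let $k\ge2$. There is a deterministic $n^{O(k^2)}T$-time algorithm that finds a $k$-partition of minimum cost subject to*
$$V_1,\ldots,V_{k-1}\in\mathcal I\qquad\text{and}\qquad V_1\cup\cdots\cup V_{k-1}\in\mathcal J,\tag{1}$$
*or reports that no $k$-partition satisfies (1).*

Taking $\mathcal I=\mathcal J=2^V$ recovers the main theorem of [6]. Taking $k=2$ recovers, with a slower algorithm, the theorem of Goemans and Soto [9] on minimization under hereditary constraints. It matters that the $k-1$ parts share one family $\mathcal I$. By Theorem 1.1, giving them different capacities makes the problem NP-hard for every $k\ge3$.

We also show that the quadratic exponent cannot be avoided under the Exponential Time Hypothesis (ETH).

**Theorem 1.3** *Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed $k$,* MINMAX-$(k,k-1)$-PART *cannot be solved in $O(n^{\gamma k^2})$ time, even in graphs with integer edge weights bounded by $O(n^2)$. In particular, it has no $g(k)\,n^{o(k^2)}$-time algorithm for any function $g$.*

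### 1.1 Motivation and Related Problems

The case $c=k-1$ describes moving pieces of a network from one large host to $k-1$ small devices, while limiting the traffic at every device and at the host. We are not aware of an earlier polynomial-time algorithm for it for any $k\ge3$, even in graphs.

*Cuts with size constraints.* For $k=2$, Armon and Zwick [1] showed how to find a minimum graph cut with at most $B$ vertices on one side. Goemans and Soto [9] handled symmetric submodular functions and hereditary families with $O(n^3)$ oracle calls. The problem becomes NP-hard if the small side must contain a prescribed vertex [11]. For more parts, Beideman, Chandrasekaran and Xu [4] studied minimum $k$-cuts with constant *lower* bounds on part sizes. Bansal et al. [2] gave bicriteria approximations for the minmax objective with upper bounds on all parts. Lokshtanov and Marx [16] gave fixed-parameter algorithms for bounding both the size and the cut value of every part when the number of parts is not prescribed.

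*Minmax objective without capacities.* Following [6], Beideman, Chandrasekaran and Wang [3] enumerated the cut-sets of all optimum partitions of a hypergraph in polynomial time for fixed $k$. For graphs, Chandrasekaran and Wang [7] gave a parameterized approximation scheme and ruled out running time $n^{o(k)}$ under ETH. The stronger bound in Theorem 1.3 uses the capacities and makes no claim about $c=0$.

*Minsum objectives.* Hypergraphs have two standard minsum objectives. HYPERGRAPH-$k$-CUT minimizes the weight of the hyperedges that meet at least two parts. For fixed $k$ it is polynomial-time solvable in graphs [10] and in hypergraphs [5]. HYPERGRAPH-$k$-PART minimizes $\sum_i d(V_i)$. A recent result of Liu, Shi and Xu [15] gives a polynomial-time algorithm for it up to $k=6$. Each of them responds to capacities differently from the minmax objective.

**Theorem 1.4** *Fix integers $k\ge2$ and $1\le c\le k$.*

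1. *If $c\le k-1$, then* HYPERGRAPH-$k$-CUT *subject to $V_1,\ldots,V_c\in\mathcal I$ is solvable in polynomial time, where $\mathcal I$ is a hereditary family given by a membership oracle.*
2. *If $c\ge2$, then* HYPERGRAPH-$k$-PART *subject to $|V_1|,\ldots,|V_c|\le B$ is strongly NP-hard.*

So for fixed $k\ge3$ and $c=k-1$, minimizing $\max_i d(V_i)$ in a hypergraph takes polynomial time, while minimizing $\sum_i d(V_i)$ over the same partitions is NP-hard.

### 1.2 Technical Overview and Main Structural Result

For disjoint $S,S'\subseteq V$, an *$(S,S')$-terminal cut* is a set $Z$ with $S\subseteq Z\subseteq\overline{S'}$. It is *minimum* if $f(Z)$ is least among such sets. A minimum terminal cut can be found in $n^{O(1)}T$ time by submodular function minimization [21].

The algorithm of [6] recovers the parts one at a time as minimum terminal cuts with $O(k)$ terminals. Under constraints the parts need not have this form. Take $k=2$, a star with center $v$, and $\mathcal I=\{\emptyset,\{v\}\}$. The only possible first part is $\{v\}$, and it is a minimum $(S,S')$-terminal cut only if $S'$ contains every leaf. Enumerating near-minimum $k$-cuts does not help either, since the constrained optimum can be arbitrarily larger than the unconstrained one.

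We start instead from *extreme sets*. A non-empty set $X$ is extreme if $f(Y)>f(X)$ for every non-empty $Y\subsetneq X$. These sets arose in connectivity augmentation [24]. They form a laminar family and can be computed efficiently [18]. They settle the case $k=2$, because a feasible set that is not extreme can be replaced by a subset. For larger $k$, shrinking one part disturbs the others. We therefore discard the whole partition and look for $k-1$ new parts inside a single old one.

A *$k$-split* of $X\subseteq V$ is a $k$-partition $(P_1,\ldots,P_k)$ of $V$ with
$$P_1\cup\cdots\cup P_{k-1}\subsetneq X.$$
We call $X$ *$k$-extreme* if every $k$-split of $X$ has cost greater than $f(X)$. The non-empty $2$-extreme sets are exactly the extreme sets. For $k\ge3$ laminarity is lost, but the family remains small.

**Theorem 1.5** *Let $f:2^V\to\mathbb R$ be symmetric and submodular and let $k\ge2$. In $n^{O(k)}T$ time one can compute a family $\mathcal F_k$ of at most $\sum_{i=0}^{2k-2}\binom ni$ sets that contains every $k$-extreme set.*

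The theorem places no bound on the values $f(X)$, and this is what allows arbitrary hereditary constraints. Its exponent is within a factor of two of the best possible, since every set with fewer than $k$ elements is $k$-extreme.

To prove it, we consider each set $R$ of $2k-1$ elements and find the division of $R$ into two sides that is *most expensive* to separate. Let $M$ be the larger side. We show that no $k$-extreme set meets $R$ in exactly $M$. The $k$-extreme sets therefore have VC-dimension at most $2k-2$, and the Sauer–Shelah lemma bounds their number.

The uncrossing step follows Theorem 2.1 of [6], which builds on [2, 23]. Kleinberg [13] used VC-dimension for graph cuts with few edges. Oum and Sokołowski [19] recently gave a polynomial-size encoding of all sets of bounded value for integer-valued symmetric submodular functions. In both of these works the bounds grow with the cut value.

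The splitting idea also explains Theorem 1.1. Whenever $c\le k-1$, the capacitated parts can be taken from $\mathcal F_k$. If there is one free part, it is then determined. If there are several, they must still share the leftover vertices, and we show that this can encode a bisection.

**Organization.** Section 2 proves Theorem 1.5, and Section 3 derives the algorithm. Section 4 contains the lower bounds for the minmax objective. Section 5 treats the minsum objectives, and Section 6 lists remaining questions.

## 2 Main Structural Theorem

In this section $f$ is symmetric and submodular. Applying submodularity to $X$ and $\overline Y$ shows that $f$ is also *posimodular*:
$$f(X)+f(Y)\ge f(X-Y)+f(Y-X)\qquad\text{for all }X,Y\subseteq V.$$
We abbreviate $X\cup\{u\}$ and $X-\{u\}$ to $X+u$ and $X-u$. For $A\subseteq R\subseteq V$, let
$$f_R(A):=\min\{f(Y):Y\subseteq V,\ Y\cap R=A\}.$$
This is the value of a minimum $(A,R-A)$-terminal cut. A *peak* of $R$ is a subset $M\subseteq R$ that maximizes $f_R$. By symmetry $f_R(A)=f_R(R-A)$, so $R-M$ is a peak whenever $M$ is.

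### 2.1 Peeling Property

We first show that an element of a peak can be removed from a set, possibly along with elements outside $R$, without increasing the function value.

**Lemma 2.1** *Let $M$ be a peak of $R$ and let $u\in M$. There is a set $Y_u$ with $Y_u\cap R=M-u$ such that*
$$f(Z\cap Y_u)\le f(Z)\qquad\text{for every }Z\subseteq V\text{ with }u\in Z\cap R\subseteq M.$$

***Proof*** Choose $Y_u$ with $Y_u\cap R=M-u$ and $f(Y_u)=f_R(M-u)$. For $Z$ as in the statement we have $(Z\cup Y_u)\cap R=M$. Hence
$$f(Z\cup Y_u)\ge f_R(M)\ge f_R(M-u)=f(Y_u).$$
By submodularity, $f(Z\cap Y_u)\le f(Z)+f(Y_u)-f(Z\cup Y_u)\le f(Z)$. □

### 2.2 Uncrossing into a Split

Peeling several elements produces a cover of $V$ by cheap sets. We uncross this cover as in [6, Claim 2.2], and check in addition that $\overline X$ stays in one piece.

**Theorem 2.1** *Let $k\ge2$, and let $M$ be a peak of $R$ with $|M|\ge k$. Every set $X$ with $X\cap R=M$ has a $k$-split of cost at most $f(X)$.*

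***Proof*** Choose distinct $u_1,\ldots,u_k\in M$, with sets $Y_{u_i}$ from Lemma 2.1. Let $Z_0:=X$, and for $i\in[k-1]$ define
$$Z_i:=Z_{i-1}\cap Y_{u_i},\qquad A_i:=\overline{X\cap Y_{u_i}}.$$
The set $Z_{i-1}\cap R=M-\{u_1,\ldots,u_{i-1}\}$ contains $u_i$, so Lemma 2.1 gives $f(Z_i)\le f(Z_{i-1})$. Thus
$$f(Z_{k-1})\le f(X)\qquad\text{and}\qquad u_k\in Z_{k-1}.$$
The sets $A_1,\ldots,A_{k-1}$ have the following properties:

(i) $f(A_i)\le f(X)$ for each $i$;

(ii) $A_i\cap M=\{u_i\}$ for each $i$;

(iii) $A_1\cup\cdots\cup A_{k-1}=\overline{Z_{k-1}}$;

(iv) each $A_i$ either contains $\overline X$ or is disjoint from it.

Property (i) follows from symmetry and Lemma 2.1 with $Z=X$. The others follow from the definitions.

Suppose that $A_i\cap A_j\ne\emptyset$ for some $i\ne j$. By posimodularity, $f(A_i-A_j)\le f(A_i)$ or $f(A_j-A_i)\le f(A_j)$. After exchanging the names if necessary, assume the former, and replace $A_i$ by $A_i-A_j$. This preserves (i)–(iv) and decreases $\sum_i|A_i|$. Repeating the step, we may assume that the sets $A_i$ are pairwise disjoint.

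Now $A_1,\ldots,A_{k-1},Z_{k-1}$ partition $V$ into $k$ sets of value at most $f(X)$, and each of them meets $X$. Since $Z_{k-1}\subseteq X$, properties (iii) and (iv) show that some $A_i$ contains $\overline X$. Place this set last. The union of the other parts is then a proper subset of $X$. □

### 2.3 Proof of Theorem 1.5

We use the following classical lemma.

**Lemma 2.2** (Sauer [20], Shelah [22]) *Let $\mathcal G$ be a family of subsets of a $j$-element set $U$, and let $r\ge1$. Suppose that every $r$-element set $R\subseteq U$ has a subset that is not of the form $X\cap R$ with $X\in\mathcal G$. Then $|\mathcal G|\le\sum_{i=0}^{r-1}\binom ji$.*

***Proof of Theorem 1.5*** For every $R\subseteq V$ with $|R|=2k-1$, fix a peak $M_R$ with $|M_R|\ge k$. One exists because the complement in $R$ of a peak is a peak. Define
$$\mathcal F_k:=\{X\subseteq V:\ X\cap R\ne M_R\text{ for every }R\subseteq V\text{ with }|R|=2k-1\}.\tag{2}$$
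By Theorem 2.1, every $k$-extreme set belongs to $\mathcal F_k$. Lemma 2.2 gives the bound on $|\mathcal F_k|$.

It remains to compute the family. All the sets $M_R$ can be found with $\binom n{2k-1}2^{2k-1}$ minimum terminal cut computations. Write $V=\{v_1,\ldots,v_n\}$ and $U_j:=\{v_1,\ldots,v_j\}$. Let $\mathcal G_j$ consist of the sets $X\subseteq U_j$ with $X\cap R\ne M_R$ for every $(2k-1)$-element set $R\subseteq U_j$. Then $\mathcal G_0=\{\emptyset\}$ and $\mathcal G_n=\mathcal F_k$, and Lemma 2.2 gives $|\mathcal G_j|\le(n+1)^{2k-2}$ for every $j$.

If $X\in\mathcal G_j$, then $X-v_j\in\mathcal G_{j-1}$. So we obtain $\mathcal G_j$ by testing $Y$ and $Y+v_j$ for each $Y\in\mathcal G_{j-1}$. Each test takes $n^{O(k)}$ time, and the total time is $n^{O(k)}T$. □

## 3 Algorithm

Call a $k$-partition *feasible* if it satisfies (1). The next lemma confines the search to $k$-extreme sets.

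**Lemma 3.1** *Among the feasible $k$-partitions of minimum cost, let $(V_1,\ldots,V_k)$ minimize $|V_1|+\cdots+|V_{k-1}|$. Then $V_1,\ldots,V_{k-1}$ are $k$-extreme.*

***Proof*** Suppose that $V_i$, with $i\le k-1$, has a $k$-split $(P_1,\ldots,P_k)$ of cost at most $f(V_i)$. The set $V_i$ belongs to both $\mathcal I$ and $\mathcal J$, and it contains $P_1\cup\cdots\cup P_{k-1}$. So the split is feasible. Its cost is at most $f(V_i)\le\max_j f(V_j)$, so it is optimum. But $|P_1|+\cdots+|P_{k-1}|<|V_i|$, contrary to the choice of $(V_1,\ldots,V_k)$. □

```
Algorithm Constrained-Partition(f, k, I, J)
  Compute the family F_k of Theorem 1.5
  C ← ∅
  For each tuple (X_1, ..., X_{k−1}) of disjoint non-empty sets in F_k
      X_k ← V − (X_1 ∪ ... ∪ X_{k−1})
      If X_k ≠ ∅, add (X_1, ..., X_k) to C
  Return a cheapest feasible member of C, or "infeasible" if none exists
```

**Fig. 1** Minmax $k$-partitioning under hereditary constraints

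***Proof of Theorem 1.2*** We run the algorithm in Fig. 1. Any partition that it returns is feasible. If a feasible partition exists, then by Lemma 3.1 and Theorem 1.5 the list $\mathcal C$ contains an optimum one. Computing $\mathcal F_k$ takes $n^{O(k)}T$ time. There are at most $(n+1)^{2(k-1)^2}$ tuples, and each needs $O(k)$ oracle calls and polynomial further time. □

The list $\mathcal C$ depends only on $f$ and $k$. For fixed $k$, a single polynomial-size list therefore contains an optimum partition for every choice of $\mathcal I$ and $\mathcal J$ that admits a feasible one.

The positive part of Theorem 1.1 follows by taking $f=d$ and $\mathcal J=2^V$, with $\mathcal I=\{X:|X|\le B\}$ for $c=k-1$ and $\mathcal I=2^V$ for $c=0$. The algorithm also identifies the $k$-extreme sets exactly.

**Corollary 3.1** *For $k\ge 2$, the $k$-extreme sets of a symmetric submodular function can be listed in $n^{O(k^2)}T$ time.*

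***Proof*** For each $X\in\mathcal F_k$, apply Theorem 1.2 with $\mathcal I=\mathcal J=\{Y:Y\subsetneq X\}$. This finds a cheapest $k$-split of $X$ if there is one. Keep $X$ unless that split has cost at most $f(X)$. □

## 4 Lower Bounds

Our reductions ask whether some partition respects the capacities and has objective value at most an integer threshold $\lambda$. It is convenient to give each vertex $v$ a positive integer *size* $\sigma(v)$ and let $B$ bound the total size of a capacitated part.

**Observation 4.1** *For each of the three objectives in this paper, an instance with sizes and threshold $\lambda$ is equivalent to an instance without sizes on $\sum_v\sigma(v)$ vertices.*

***Proof*** Attach $\sigma(v)-1$ new pendant vertices to each $v$ by edges of weight $\lambda+1$. A partition of objective value at most $\lambda$ cuts none of these edges. □

### 4.1 NP-Hardness for the Other Values of c

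In MINIMUM BISECTION we are given an unweighted simple graph $H$ on a vertex set $U$ with $|U|=2m$, and an integer $0\le\beta\le m^2$. The question is whether some $A\subseteq U$ has $|A|=m$ and $d_H(A)\le\beta$. This problem is NP-complete [8].

***Proof of the hardness part of Theorem 1.1*** We distinguish two cases. In both, all weights and sizes are polynomially bounded integers.

**Case 1: $c=k$.** Give the vertices of $H$ size $1$, add $k-2$ isolated vertices of size $m$, and set $B:=m$ and $\lambda:=\beta$. Each added vertex must form a part by itself, and the other two parts must bisect $H$. The cost is the cut value of this bisection.

**Case 2: $1\le c\le k-2$.** Let $q:=k-c\ge2$, and set
$$L:=\beta+1,\qquad\theta:=(q-1)Lm+\beta,\qquad W:=\theta+2mL+1,\qquad\lambda:=qW+2mL.$$
Add to $H$ the vertices $t_0,t_1,\ldots,t_q$ and $c-1$ isolated vertices. Join each $t_i$ to each vertex of $U$ by an edge of weight $L$. Join each pair $t_i,t_j$ by an edge of weight $W$, except that $t_1t_2$ has weight $W-\theta$. The vertex $t_0$ and the added isolated vertices have size $1$, all other vertices have size $2$, and $B:=1$. For $A\subseteq U$ we have
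$$d(A+t_i)=\lambda+(q-1)L|A|+d_H(A)-\begin{cases}\theta&\text{if }i\in\{1,2\},\\0&\text{otherwise.}\end{cases}\tag{3}$$

Suppose that $|A|=m$ and $d_H(A)\le\beta$. Take the $c$ vertices of size $1$ as the capacitated parts. Take $A+t_1$, $(U-A)+t_2$ and $\{t_3\},\ldots,\{t_q\}$ as the free parts. By (3), the cost is at most $\lambda$.

Conversely, consider a partition of cost at most $\lambda$ that respects the capacities. Its capacitated parts must be the $c$ vertices of size $1$, so its $q$ free parts partition $U\cup\{t_1,\ldots,t_q\}$. Suppose that a free part $P$ contains $j\ge2$ of the vertices $t_i$.

If $j=q$, then $A:=U-P$ is non-empty, because there is another free part. Hence $d(P)=d(A+t_0)>\lambda$ by (3). If $j\le q-1$, then $q\ge3$ and
$$d(P)\ge j(q+1-j)W-\theta\ge2(q-1)W-\theta\ge(q+1)W-\theta>\lambda.$$
Both are impossible, so the free parts have the form $A_i+t_i$ with $A_i\subseteq U$, for $i\in[q]$.

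By (3), $A_i=\emptyset$ for $i\ge3$, and for $i\in\{1,2\}$ we have
$$(q-1)L|A_i|+d_H(A_i)\le(q-1)Lm+\beta.$$
Since $L>\beta$, this gives $|A_1|,|A_2|\le m$. Hence $|A_1|=|A_2|=m$ and $d_H(A_1)\le\beta$. □

### 4.2 The Quadratic Exponent Is Necessary

We build an instance in which $\Theta(k)$ overfull parts must each pass one vertex to each of $\Theta(k)$ other parts. The resulting $\Theta(k^2)$ choices encode the following problem.

An instance of ROOK-CLIQUE with parameters $s,N\ge2$ is a simple graph $H$ whose vertex set is divided into $s^2$ *cells* $D_{ij}$, for $i,j\in[s]$, of $N$ vertices each. Every edge joins two different cells that lie in the same row (a *row edge*) or in the same column (a *column edge*). A *solution* picks one vertex from each cell so that any two picks in a common row or column are adjacent.

The first reduction uses the embedding method of Marx [17].

**Lemma 4.1** *Fix $s\ge2$, and let $\Gamma$ be a graph with $\nu$ vertices and maximum degree at most $4$. In $N^2\nu^{O(1)}$ time one can construct a* ROOK-CLIQUE *instance with parameters $s$ and $N\le3^{25\nu/s^2+26}$ that has a solution if and only if $\Gamma$ is $3$-colorable.*

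***Proof*** Let $r:=\lceil\nu/s\rceil$ and $\ell:=\lfloor25r/s\rfloor+1\le25\nu/s^2+26$. Assign each vertex of $\Gamma$ a *home row* in $[s]$, with at most $r$ vertices per row. Let $I(v)$ consist of the home rows of $v$ and of its neighbors. Then $|I(v)|\le5$, and each row belongs to $I(v)$ for at most $5r$ vertices $v$.

We fill initially empty bags $C_{ij}$ by processing the vertices in turn. For a vertex $v$, choose a column $j$ such that $|C_{ij}|<\ell$ for all $i\in I(v)$, and add $v$ to these bags. Each row has at most $5r/\ell$ bags of size $\ell$, so at most $25r/\ell<s$ columns are unavailable. The choice is therefore always possible.

In the end every bag has at most $\ell$ vertices. Every vertex lies in some bag, and all bags containing it lie in one column. The two ends of an edge $uv$ both appear in bags of the home row of $u$.

Let $D_{ij}$ consist of the proper $3$-colorings of $\Gamma[C_{ij}]$, padded with isolated vertices to size $N:=3^\ell$. Join two colorings in different cells of a common row or column if they combine to a proper coloring of the subgraph induced by their two bags.

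A proper coloring of $\Gamma$ restricts to a solution. Conversely, a solution uses no padding vertex. Its column edges ensure that each vertex of $\Gamma$ receives a single color. Its row edges, together with properness inside each bag, ensure that adjacent vertices receive different colors. □

**Lemma 4.2** *Let $k\in\{2s+4,2s+5\}$. A* ROOK-CLIQUE *instance with parameters $s,N$ can be transformed into an equivalent instance of the decision version of* MINMAX-$(k,k-1)$-PART *on a graph with $n=\Theta(s^2N)$ vertices and integer weights bounded by $O(n^2)$. The transformation uses $O(n^2)$ arithmetic operations.*

***Proof*** Call the vertices of $H$ *items*, and let $D_i:=\bigcup_jD_{ij}$ be the set of items in row $i$. Add $k$ *core* vertices: *donors* $a_1,\ldots,a_s$, *receivers* $b_1,\ldots,b_s$, and $k-2s$ *spare* cores, one of which is named $z$. Set $B:=sN+1$ and assign sizes as follows.

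| Vertex | item | donor | $b_1,\ldots,b_{s-1}$ | $b_s$ | spare core |
|---|---|---|---|---|---|
| Size | $1$ | $s+1$ | $1$ | $B+1$ | $B$ |

Let $\Delta:=2sN$ and $\mu:=sN\Delta-s(s-1)$. The graph has the following *light* edges.

- Each row edge of $H$ is kept with weight $1$, and each column edge with weight $2$. Let $\rho(v)$ and $\kappa(v)$ be the total weights of the row edges and of the column edges at an item $v$. Both are at most $\Delta$.
- Each $v\in D_i$ is joined to $a_i$ with weight $\Delta-\rho(v)$ and to $z$ with weight $\Delta-\kappa(v)$.
- Each receiver is joined to $z$ with weight $s(N-2)\Delta+s(s-1)$.

Let $W$ be $1+\mu$ plus the total weight of the light edges. The graph also has the following *heavy* edges.

- Every two cores are joined with weight $W$.
- Each $v\in D_i$ is joined to $a_i$ with weight $2W$. We call this edge the *tether* of $v$.

Parallel edges may be merged by adding their weights. The threshold is
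$$\lambda:=(k-1+2s)W+\mu.$$
The total size is $\Theta(s^2N)$, and $W=O(s^3N^2)$, so $\lambda=O(s^4N^2)$. Observation 4.1 then gives the stated bounds.

Call a $k$-partition *canonical* if its parts are

- $(D_i-S_i)+a_i$ for $i\in[s]$, where $S_i\subseteq D_i$ and $|S_i|=s$;
- $Q_j+b_j$ for $j\in[s]$, where $Q_1,\ldots,Q_s$ partition $\bigcup_iS_i$ into sets of $s$ items; and
- the spare cores as singletons,

with $Q_s+b_s$ placed last. Every canonical partition respects the capacities.

**Claim 4.1** *Every $k$-partition that respects the capacities and has cost at most $\lambda$ is canonical.*

***Proof*** Let $h(P)$ be the weight of the heavy edges leaving $P$, divided by $W$. This is an integer and $\mu<W$, so every part satisfies
$$h(P)\le k-1+2s\le2k-5.$$
Suppose that a part $P$ contains $j\ge2$ cores.

- If $j\le k-2$, then $h(P)\ge j(k-j)\ge2k-4$.
- If $j=k-1$, let $P'$ contain the remaining core. The other $k-2$ parts consist of items, whose tethers lead to $P$ or $P'$. So $h(P)+h(P')\ge2(k-1)+2(k-2)$, and one of the two terms is at least $2k-3$.
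- If $j=k$, the other $k-1$ parts consist of items, and $h(P)\ge2(k-1)$.

Each case is impossible. So every part has exactly one core, and therefore at most $s$ tethers leave it.

The vertex $b_s$ exceeds the capacity, so it lies in the free part and all other cores lie in capacitated parts. Hence the spare cores are singletons. The part of $a_i$ has room for at most $sN-s$ items, so it omits at least $s$ items of $D_i$. Since at most $s$ tethers leave it, it omits exactly $s$ of them and contains no item of another row. The $s^2$ omitted items lie in the $s$ receiver parts. Each of these holds at most $s$ items, and hence exactly $s$. □

**Claim 4.2** *A canonical partition has cost at most $\lambda$ if and only if each $S_i$ is a clique of row edges and each $Q_j$ is a clique of column edges.*

***Proof*** A spare core has cut value less than $kW\le\lambda$. The heavy edges leaving a donor part or a receiver part weigh exactly $(k-1+2s)W=\lambda-\mu$.

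For a set $S$ of items, let $e(S)$ be the weight of the edges inside $S$. At each $v\in D_i$, the light edges inside $D_i+a_i$ weigh $\Delta$, and so do the light edges leaving $D_i+a_i$. Therefore
$$
\begin{aligned}
d\big((D_i-S_i)+a_i\big)&=\lambda-\mu+(sN-s)\Delta+s\Delta-2e(S_i)\\
&=\lambda+s(s-1)-2e(S_i),\\[2pt]
d(Q_j+b_j)&=\lambda-\mu+s(N-2)\Delta+s(s-1)+2s\Delta-2e(Q_j)\\
&=\lambda+2s(s-1)-2e(Q_j).
\end{aligned}
$$
All edges inside $S_i$ are row edges, so $2e(S_i)\le s(s-1)$, with equality exactly when $S_i$ is a clique. Likewise $2e(Q_j)\le2s(s-1)$, with equality exactly when every pair in $Q_j$ is joined by a column edge. □

Given a solution of ROOK-CLIQUE, let $S_i$ be the picks in row $i$ and $Q_j$ the picks in column $j$. By Claim 4.2, the resulting canonical partition has cost at most $\lambda$.

Conversely, take a partition of cost at most $\lambda$ that respects the capacities, and apply both claims. No edge lies inside a cell, so $S_i$ has exactly one item in each cell of row $i$. Take these items as the picks. Each $Q_j$ consists of $s$ picks from one column, that is, of all the picks in that column. The sets $Q_j$ cover the picks, so the picks in every column form a clique. Hence the picks form a solution. □

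***Proof of Theorem 1.3*** Under ETH there is an $\epsilon>0$ such that $3$-colorability of $\nu$-vertex graphs of maximum degree $4$ cannot be decided in $O(2^{\epsilon\nu})$ time. This is a standard consequence of the sparsification lemma [12] and the linear-size reductions in [8].

Let $\gamma:=\epsilon/720$, and fix $k\ge15$ with $\gamma k^2\ge2$. Put $s:=\lfloor(k-4)/2\rfloor\ge k/3$. Lemmas 4.1 and 4.2 turn a coloring instance into an equivalent instance of MINMAX-$(k,k-1)$-PART with
$$n=O\big(3^{225\nu/k^2}\big)=O\big(2^{360\nu/k^2}\big),$$
where the hidden constants depend on $k$. The construction takes $n^2\nu^{O(1)}$ time. An $O(n^{\gamma k^2})$-time algorithm would thus decide $3$-colorability in $2^{\epsilon\nu/2}\nu^{O(1)}$ time, a contradiction. □

## 5 Minsum Objectives with Capacitated Parts

We now prove Theorem 1.4. Let $\operatorname{cut}(V_1,\ldots,V_k)$ be the weight of the hyperedges that meet at least two parts. Note that $d(V_i)\le\operatorname{cut}(V_1,\ldots,V_k)$ for each $i$.

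We combine the peeling property with an uncrossing theorem of Chandrasekaran and Chekuri. They state it for unit weights with parallel hyperedges, which covers rational weights by scaling.

**Theorem 5.1** ([5, Theorem 3.1 of the arXiv version]) *Let $G=(V,E)$ be a hypergraph, let $k\ge2$, and let $S\subsetneq M\subseteq X\subsetneq V$ with $|S|\ge2k-2$. For each $u\in S$, let $Z_u$ be a minimum $(M-u,\overline X)$-terminal cut, and suppose that $u\notin Z_u$. Then there is a $k$-partition $(P_1,\ldots,P_k)$ with $\overline X\subsetneq P_k$ and*
$$\operatorname{cut}(P_1,\ldots,P_k)\le\tfrac12\min\{d(Z_u)+d(Z_{u'}):u,u'\in S,\ u\ne u'\}.$$

Let $\mathcal F_{2k-1}$ be the family (2) for the function $d$, with $2k-1$ in place of $k$.

**Lemma 5.1** *Every set $X\subsetneq V$ with $X\notin\mathcal F_{2k-1}$ has a $k$-split $(P_1,\ldots,P_k)$ with $\operatorname{cut}(P_1,\ldots,P_k)\le d(X)$.*

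***Proof*** By (2), there is a set $R$ such that $M:=X\cap R$ is a peak of $R$ and $|M|\ge2k-1$. Choose $S\subsetneq M$ with $|S|=2k-2$. For $u\in S$, let $Z_u$ be a minimum $(M-u,\overline X)$-terminal cut. Since $X$ is itself an $(M-u,\overline X)$-terminal cut, $d(Z_u)\le d(X)$.

If $u\in Z_u$, replace $Z_u$ by $Z_u\cap Y_u$. By Lemma 2.1 this is again a minimum $(M-u,\overline X)$-terminal cut, and it avoids $u$. Theorem 5.1 now gives the required split. □

***Proof of Theorem 1.4*** (1) Among the optimum partitions with $V_1,\ldots,V_c\in\mathcal I$, choose one that minimizes $|V_1|+\cdots+|V_c|$. Suppose that $V_i\notin\mathcal F_{2k-1}$ for some $i\le c$. Lemma 5.1 gives a $k$-split of $V_i$ with objective value at most $d(V_i)\le\operatorname{cut}(V_1,\ldots,V_k)$. Since $c\le k-1$, its first $c$ parts are subsets of $V_i$. They therefore belong to $\mathcal I$, and their total size is less than $|V_i|$. This contradicts our choice, so $V_1,\ldots,V_c\in\mathcal F_{2k-1}$.

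We try all $c$-tuples of disjoint non-empty sets in $\mathcal F_{2k-1}\cap\mathcal I$ that leave a set $U$ of at least $k-c$ vertices uncovered. There are $n^{O(kc)}$ of them. If a hyperedge is not contained in $U$, then whether it is cut does not depend on how $U$ is divided. The best completion of a tuple is therefore a minimum $(k-c)$-cut of the hypergraph on $U$ formed by the hyperedges inside $U$. This can be found in polynomial time [5]. We return the best completed tuple.

(2) We reduce from MINIMUM BISECTION, with the notation of Section 4.1. Give the vertices of $H$ size $1$, and add the hyperedge $U$ with weight $L:=2\beta+1$. Add $c-2$ isolated vertices of size $m$ and $k-c$ isolated vertices of size $m+1$. Set $B:=m$ and $\lambda:=2L+2\beta$, so that $\lambda<3L$.

A bisection of cut value at most $\beta$, together with the added vertices as singletons, has objective value at most $\lambda$.

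Conversely, consider a partition that respects the capacities and has objective value at most $\lambda$. At most $c-2$ capacitated parts contain an added vertex, so at least two capacitated parts are subsets of $U$. The hyperedge $U$ is then cut, and it contributes $L$ for each part that it meets. Since $\lambda<3L$, these two parts cover $U$, and so each has exactly $m$ vertices. If $A$ is one of them, then $2L+2d_H(A)\le\lambda$, which gives $d_H(A)\le\beta$. □

## 6 Conclusion

For fixed $k\ge 2$, and unless P = NP, minmax hypergraph partitioning with a common capacity on $c$ parts is polynomial-time solvable exactly when $c=0$ or $c=k-1$. Both tractable cases follow from the polynomial bound on the number of $k$-extreme sets.

The largest possible number of $k$-extreme sets lies between $\Omega(n^{k-1})$ and $O(n^{2k-2})$, and we have not determined its order for $k\ge3$. For $k=2$ the lower bound is correct, by laminarity. A better bound on the VC-dimension cannot close the gap: in a star with $2k-3$ leaves, every set containing the center is $k$-extreme, so the VC-dimension can be as large as $2k-3$.

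A second question concerns Theorem 1.4(1), where our algorithm has exponent $O(k^2)$. Our lower bound applies only to the minmax objective, so an exponent of $O(k)$ remains possible for HYPERGRAPH-$k$-CUT under hereditary constraints.
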